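# TESTS DO NOT SUFFICE FOR THE EXISTENCE OF UNIFORMLY CONSISTENT ESTIMATES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $\phi$ map a family $\mathscr M$ of probability measures into a metric space. If $\phi(\mathscr M)$ is totally bounded, $\phi$ has a uniformly consistent estimate exactly when any two subfamilies whose images are at positive distance have uniformly consistent tests. We show that this criterion fails for bounded parameters in every infinite-dimensional Banach space. In particular, we construct a countable family and a parameter in the unit sphere of Hilbert space with two properties: any collection of $2^{-n}$-separated hypotheses can be tested from $n$ observations with error $2^{-n}$, and the estimate $0$ is minimax for every $n$. The criterion also fails for bounded densities on the line under $L_p$ loss, $1<p<\infty$. For $L_1$ loss we prove a weaker statement: no universal modulus bounds the minimax risk in terms of the accuracy of tests, even for compact families.

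**1. Introduction, notation and definitions.** Suppose that $n$ independent observations are drawn from an unknown member $P$ of a family $\mathscr M$, and that we want to estimate $\phi(P)$, a point of a metric space $(\Theta,d)$. The parameter $\phi$ is *uniformly consistently estimable* if some estimates $T_n$ satisfy $\sup_P P^n[d(T_n,\phi(P))>\varepsilon]\to0$ for each $\varepsilon>0$. The minimax risk is
$$R_n=\inf_{T_n}\sup_{P\in\mathscr M}E_{P^n}\,d(T_n,\phi(P)).$$

For $\Theta=[0,1]^\infty$ the existence problem was solved by LeCam and Schwartz [**1960**]. Their condition is uniform continuity of $\phi$ for the uniform structure $U$ generated by the maps $P\mapsto P^n(A)$. Yatracos [**1985**] reproved the necessity of this condition and set out to remove the restriction on $\Theta$. He treated estimation of $P$ in $L_1$ for separable, uniformly dominated families, where estimability turned out to force total boundedness again.

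Since $U$ is precompact, uniform continuity of $\phi$ cannot hold unless $\phi(\mathscr M)$ is totally bounded. One can still require that $g\circ\phi$ be uniformly continuous for every uniformly continuous $g:\Theta\to[0,1]^\infty$. This amounts to a condition on tests, of the kind studied by Hoeffding and Wolfowitz [**1958**].

DEFINITION. Finitely or countably many subfamilies $\mathscr M_c$ are *$r$-separated* if $d(\phi(P),\phi(Q))>r$ whenever $P$ and $Q$ belong to different ones. A *test with error $\delta$* is a statistic $\psi$ such that $P^n[\psi\ne c]\le\delta$ for all $c$ and all $P\in\mathscr M_c$. We call $\phi$ *testable* if any two subfamilies that are $r$-separated for some $r>0$ have tests whose errors tend to $0$ as $n\to\infty$.

DEFINITION. The *testing radius* $r_n$ is the infimum of those $r>0$ for which every $r$-separated collection of subfamilies has a test with error $r$ based on $n$ observations.

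An estimable parameter is testable, and so is a parameter with $r_n\to0$. The question is whether tests give estimates in return.

The known positive answers restrict the size of the parameter set. Besides the theorem of LeCam and Schwartz, they include the constructions of LeCam [**1973**] and Birgé [**1983**] under metric dimension conditions. For real affine functionals on convex models, tests determine the rate (Donoho and Liu [**1991**], Juditsky and Nemirovski [**2009**], Polyanskiy and Wu [**2019**]). Tests of two composite hypotheses are themselves well understood (Kraft [**1955**], Ermakov [**2017**], Larsson, Ruf and Ramdas [**2026**]). An unrestricted positive answer would therefore settle the existence problem for estimates.

The familiar gaps between estimation and two-point or goodness-of-fit testing do not decide the question, because here all composite hypotheses are allowed. Suppose, for instance, that every division of a finite family into two parts can be tested with error $\delta$. Under any prior, a given division separates the true measure from a posterior draw with probability at most $2\delta$. Averaging over divisions shows that the two differ with probability at most $4\delta$. So a packing whose members are hard to identify always contains a hard pair of composite hypotheses.

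We show that the answer is nevertheless negative.

- Theorem 1 gives a parameter in the unit sphere of $\ell_2$ with $r_n\le2^{-n}$ and $R_n=1$ for all $n$. Each real Lipschitz function of it can be estimated at an exponential rate.
- Theorem 2 shows that, for bounded parameters in a Banach space, testability always implies estimability if and only if the space is finite-dimensional.
- Theorem 3 gives a counterexample in density estimation on the line under $L_p$ loss, for each $1<p<\infty$.
- Theorem 4 gives arbitrarily large gaps between $r_n$ and $R_n$ under $L_1$ loss. We do not decide whether testability implies estimability of the density itself in $L_1$.

We know of no earlier example of a testable parameter of a countable family that is not uniformly consistently estimable. The example also limits the standard reduction of minimax lower bounds to testing (Tsybakov [**2009**, Chapter 2]). That reduction turns $r$-separated hypotheses with minimax error $\delta$ into the bound $R_n\ge r\delta/2$. In Theorem 1 it never gives more than $2^{-n}$, whatever simple or composite hypotheses are chosen. Methods that do not require separation, such as that of Duchi and Wainwright [**2013**], are not affected.

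In our construction the unknown is an element of a finite group, an observation is a coset containing it, and $\phi$ is a label in a Hamming cube. Call a configuration that obstructs testing a core. Cores cannot all be removed, so we arrange that in each core two rival points have nearly equal labels. To do this we pass repeatedly to covering groups in which any remaining core must contain a long ray, and we let the labels drift slowly along rays. Concentration of measure then produces two close labels.

Retractions and Coxeter groups were used to unfold finite complexes by Januszkiewicz and Świątkowski [**2003**]; related covers appear in Otto [**2012**]. Using concentration to force large sets close together goes back to Gromov and Milman [**1983**].

Throughout, $\Omega_D=\{-1,1\}^D$ is a group under coordinatewise multiplication, $\mu$ is its uniform probability measure, and $H(x,y)$ is the fraction of coordinates in which $x$ and $y$ differ.

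**2. A note on labelling Coxeter groups.** We begin with the form of concentration that we need.

LEMMA 1. *Let $Z_c$ be subsets of $\Omega_D$ at mutual distance at least $\eta>0$. After one of them is discarded, the union of the others has measure at most $3e^{-\eta^2D/2}$.*

PROOF. Put $\kappa=e^{-\eta^2D/2}$. Let $Z,Z'$ be nonempty sets at distance at least $\eta$. On one of the two, the function $H(\cdot,Z)$ deviates from its mean by at least $\eta/2$, in a fixed direction. By the bounded differences inequality (McDiarmid [**1989**]) that set has measure at most $\kappa$.

If some $Z_c$ has measure above $\kappa$, discard it; the others then have total measure at most $\kappa$. Otherwise, suppose the total measure exceeds $3\kappa$. Some of the sets then have a union of measure in $(\kappa,2\kappa]$, and the union of the rest has measure above $\kappa$. This is impossible. Q.E.D.

Let $E$ be a finite set in which certain pairs are declared *linked*. The right-angled Coxeter group $W$ has generators $e\in E$ and relations $e^2=1$, together with $ee'=e'e$ for linked pairs. Word length is written $|w|$. We use three standard facts (Davis [**2008**]; for walls in cube complexes see also Sageev [**1995**]).

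(W1) Let $\sigma$ be a conjugate of a generator. The edges $\{w,we\}$ of the Cayley graph with $wew^{-1}=\sigma$ form the *wall* $\sigma$. They all carry the same generator $e$, the *type* of the wall. Deleting them leaves two components, called *halfspaces*, and every edge of the wall joins one to the other.

(W2) If each halfspace of one wall meets each halfspace of another, their types are linked.

(W3) $W$ has a faithful representation by integer matrices of size $|E|$.

The entries of the matrix of $w$ grow at most exponentially in $|w|$. Reducing modulo a large integer therefore gives a constant $c$, depending only on $W$, with the following property. For every $\ell\ge1$, some quotient map of $W$ onto a group of order at most $e^{c\ell}$ is injective on $\{|w|\le\ell\}$.

DEFINITION. An *$L$-ray* is a sequence $w_0,w_1,\ldots$ in $W$ with $|w_j^{-1}w_{j+1}|\le L$, for which there are halfspaces $h_0\supset h_1\supset\cdots$ such that $w_j\in h_j\setminus h_{j+1}$ for all $j$.

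LEMMA 2. *Fix $W$, an integer $L\ge1$, $\beta>0$ and $0<\gamma<1$. For every sufficiently large $D$ there is a map $z:W\to\Omega_D$, factoring through a finite quotient of $W$, such that*

(a) $H(z(w),z(w'))\le\gamma|w^{-1}w'|$ *for all $w,w'$;*

(b) $\mu\{z(w_j):j\ge0\}>e^{-\beta D}$ *for every $L$-ray.*

PROOF. Choose an integer $M\ge1$ with $(1-\gamma)^M\le\beta/2$, and put $t=2^D$. Let $w\mapsto\bar w$ be a quotient map onto a group $\overline W$ of order at most $e^{2cLMt}$ that is injective on $\{|w|\le2LMt\}$.

Choose independent random vectors $\zeta(x)\in\Omega_D$, $x\in\overline W$, as follows. Take independent coordinates, each equal to $-1$ with probability $\gamma/2$, and condition on at most $\gamma D$ of them being $-1$. By Markov's inequality the conditioning event has probability at least $1/2$. Hence a product of $M$ of these vectors takes any given value with probability at most
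$$2^M\left(\frac{1+(1-\gamma)^M}{2}\right)^D\le2^M2^{-D}e^{\beta D/2}.\tag{1}$$

The maps
$$(x,y)\cdot e=\big(x\bar e,\ y\,\zeta(x\bar ex^{-1})\big)$$
are involutions of $\overline W\times\Omega_D$, and those of linked generators commute. They define an action of $W$ on a finite set. Let $z(w)$ be the second coordinate of $(1,1)\cdot w$. Then $z$ factors through a finite quotient and satisfies (a). By (W1),
$$z(w)z(w')=\prod\{\zeta(\bar\sigma):\ \sigma\text{ separates }w\text{ from }w'\}.\tag{2}$$

Call $(w_0,\ldots,w_t)$ a *chain* if, for each $j\ge1$, we have $|w_{j-1}^{-1}w_j|\le LM$ and at least $M$ walls separate $w_j$ from all of $w_0,\ldots,w_{j-1}$. Fix a chain and a set $Z$ with $\mu(Z)\le e^{-\beta D}$. Put $y_j=z(w_0)z(w_j)$.

A wall $\sigma$ separating $w_0$ from some $w_j$ satisfies $|w_0^{-1}\sigma w_0|\le2LMt$. Distinct such walls thus have distinct images in $\overline W$. By (2), $y_j$ has $M$ independent factors that occur in none of $y_1,\ldots,y_{j-1}$. Successive conditioning and (1) give
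$$\Pr[y_1,\ldots,y_t\in Z]\le\big(2^Me^{-\beta D/2}\big)^t.$$

This event depends on the chain only through $\bar w_0$ and the increments $w_{j-1}^{-1}w_j$. There are at most $e^{c't}$ choices of these data, where $c'$ does not depend on $D$. There are at most $2^t$ sets $Z$. The union of all the events therefore has probability at most
$$\big(2^{M+1}e^{c'-\beta D/2}\big)^t,$$
which is less than $1$ for large $D$. Fix $\zeta$ outside this union.

For an $L$-ray, the points $w_0,w_M,\ldots,w_{tM}$ form a chain. Hence the set $\{z(w_0)z(w_j):j\ge0\}$ has measure above $e^{-\beta D}$. Translation by $z(w_0)$ gives (b). Q.E.D.

**3. The finite experiments.** Fix integers $k>N\ge1$. An *index* is an element of $\{1,\ldots,k\}$. Let $S$ be a finite alphabet in which each letter $s$ is assigned a set $F(s)$ of $N$ indices, and each set of $N$ indices is assigned to exactly $N+1$ letters. Put
$$G=\langle S\mid s^2=1\ \ (s\in S)\rangle.$$

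For a quotient $\Gamma$ of $G$ and a set $I$ of indices, let $\Gamma_I$ be the subgroup generated by the letters with $I\subset F(s)$. We write $\Gamma_i$ for $\Gamma_{\{i\}}$. Let $\pi_I$ be the endomorphism of $G$ that fixes these letters and sends the others to $1$. Then $\pi_I\pi_J=\pi_{I\cup J}$.

A finite quotient $\Gamma$ is *admissible* if every $\pi_I$ induces an endomorphism of $\Gamma$ and the abelianization $G\to\mathbb Z_2^S$ factors through $\Gamma$. Every finite quotient map of $G$ factors through an admissible quotient. Indeed, let $\Lambda$ be the intersection of its kernel with $[G,G]$, and divide $G$ by $\bigcap_I\pi_I^{-1}(\Lambda)$.

In an admissible group, $\Gamma_I$ is the fixed set of $\pi_I$. Consequently
$$\Gamma_I\cap\Gamma_J=\Gamma_{I\cup J},\qquad \Gamma_I=\{1\}\ \text{ if }|I|>N.\tag{3}$$
An *$m$-cell* is a coset $g\Gamma_I$ with $|I|=m$. The only $0$-cell is $\Gamma$.

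DEFINITION. Let $A\subset\Gamma$ be a set whose points are coloured, with any number of colours. An *$i$-rival* of $a\in A$ is a point of $A\cap a\Gamma_i$ whose colour differs from that of $a$. The set $A$ is a *$\tau$-core* if it is nonempty and each of its points has $i$-rivals for at least $\tau$ indices $i$. Given labels $\xi:\Gamma\to\Omega_D$, the set $A$ is *$r$-separated* if $H(\xi(a),\xi(b))>r$ whenever $a$ and $b$ have different colours.

LEMMA 3. *In an admissible group, a $\tau$-core covered by at most $N$ $1$-cells contains a $(\tau-N(N-1))$-core lying in one of them.*

PROOF. Let $C$ be a coset of $\Gamma_l$ and let $a\notin C$. We claim that $a\Gamma_i$ meets $C$ for at most $N$ indices $i$. By translation assume $a=1$. If $u\in\Gamma_i\cap C$, then
$$\pi_i(C)=u\,\pi_i(\Gamma_l)\subset C.$$
If this held for all $i$ in a set $I$ of $N+1$ indices, we would have $\{1\}=\pi_I(C)\subset C$, a contradiction.

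Thus, if the core is not contained in the first cell, deleting that cell leaves a $(\tau-N)$-core. Repeat with the remaining cells. At most $N-1$ deletions are needed. Q.E.D.

The next lemma is the central step. Put
$$\tau_m=N+1+(N-m)(N^2+N),\qquad 0\le m\le N.$$

LEMMA 4. *Let $0<\eta<1$. For each $m=0,\ldots,N$ there are an admissible group $\Gamma$, an integer $D$ and labels $\xi:\Gamma\to\Omega_D$ such that*

(a) *if $a,b$ lie in one $N$-cell and have different images in $\mathbb Z_2^S$, then $H(\xi(a),\xi(b))\ge\frac12-(N-m)\eta$;*

(b) *no $m$-cell contains an $(N-m)\eta$-separated $\tau_m$-core.*

PROOF. We use downward induction on $m$. For $m=N$ take $\Gamma=\mathbb Z_2^S$, and let $\xi(a)$ list the values at $a$ of all characters. Labels of distinct points are at distance $1/2$. Within a coset of $\Gamma_I$ with $|I|=N$, (3) shows that $i$-rivals can exist only for $i\in I$. This gives (b).

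Now let $m<N$, suppose that $\Gamma$ and $\xi$ satisfy the lemma for $m+1$, and put $r=(N-m-1)\eta$.

*Step 1. The new labels.* Let $E$ be the set of edges $e=\{g,gs\}$ of the Cayley graph of $\Gamma$. By admissibility an edge determines its letter, and we put $F(e)=F(s)$. An edge $e$ is contained in a coset of $\Gamma_J$ exactly when $J\subset F(e)$. Declare two edges linked if some $(m+1)$-cell contains both, and let $W$ be the resulting Coxeter group.

For $a\in G$ let $\bar a$ be its image in $\Gamma$. A word for $a$ traces a path from $1$ to $\bar a$. Let $w(a)\in W$ be the product, in order, of the edges of this path. This is well defined, because
$$(g,w)\cdot s=\big(gs,\ w\,\{g,gs\}\big)$$
defines an action of $G$ on $\Gamma\times W$.

Suppose $b\in aG_J$ with $|J|\ge m+1$. The path from $\bar a$ to $\bar b$ traced by the reduced word $a^{-1}b$ stays in an $(m+1)$-cell, so its edges commute in $W$. Therefore:

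(4) $w(a)^{-1}w(b)$ is the product of those edges that the path traverses an odd number of times, each taken once. These edges satisfy $J\subset F(e)$. In particular $|w(a)^{-1}w(b)|\le|E|$.

Apply Lemma 2 with
$$L=(|\Gamma|+1)|E|,\qquad \gamma=\frac{\eta}{2L},\qquad \beta=\frac{\eta^2}{4}.$$
Take $D$ to be a multiple of the length of the old labels, and large enough that
$$3|\Gamma|e^{-\eta^2D/2}\le e^{-\beta D}.\tag{5}$$
Repeating coordinates, regard $\xi$ as a map into $\Omega_D$. Define
$$\xi^*(a)=\xi(\bar a)\,z(w(a)),\qquad a\in G.$$
By Lemma 2(a),
$$\big|H(\xi^*(a),\xi^*(b))-H(\xi(\bar a),\xi(\bar b))\big|\le\eta\quad\text{if }|w(a)^{-1}w(b)|\le2L.\tag{6}$$

The map $z$ factors through a finite quotient $W'$ of $W$, and $G$ acts on the finite set $\Gamma\times W'$. Hence $a\mapsto\bar a$ and $\xi^*$ both factor through an admissible group $\Gamma^*$. Property (a) for $(\Gamma^*,\xi^*)$ follows from (4) and (6).

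Suppose that (b) fails. Then the image in $\Gamma^*$ of some coset $gG_I$, with $|I|=m$, contains an $(r+\eta)$-separated $\tau_m$-core. Let $A\subset gG_I$ be the inverse image of this core, with the inherited colours. By (3) in $\Gamma^*$, each $a\in A$ has, for at least $\tau_m$ indices $i$, a differently coloured point in $A\cap aG_{I\cup\{i\}}$. We again call such a point an $i$-rival.

*Step 2. The core enters smaller and smaller halfspaces.* Let $a\in A$, and let $h$ be a halfspace containing $w(a)$. We claim that there are $a'\in A$ and a halfspace $h'\subsetneq h$ with
$$w(a')\in h',\qquad |w(a)^{-1}w(a')|\le|\Gamma||E|.$$

Let $e$ be the type of the wall of $h$. Call an index *free for $h$* if it lies outside $I\cup F(e)$. Every point of $A$ has rivals for at least $\tau_m-2N>0$ free indices. By (4), moving to such a rival crosses no wall of type $e$.

Let $B_j$ be the set of points reached from $a$ in at most $j$ of these moves. The images $\bar B_j\subset\Gamma$ increase with $j$, so $\bar B_j=\bar B_{j+1}$ for some $j<|\Gamma|$. Fix this $j$. All points of $w(B_{j+1})$ lie in $h$, within distance $|\Gamma||E|$ of $w(a)$.

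By (6), differently coloured points $b,b'\in B_{j+1}$ satisfy
$$H(\xi(\bar b),\xi(\bar b'))>r\ge0.\tag{7}$$
In particular their images are distinct, so the colouring descends to $\bar B_{j+1}=\bar B_j$. Each point of this set has a representative in $B_j$, whose rivals with free indices lie in $B_{j+1}$. Thus $\bar B_j$ is an $r$-separated $(\tau_m-2N)$-core in $\bar g\Gamma_I$.

For $l\in F(e)\setminus I$, let $C_l$ be the coset of $\Gamma_l$ containing $e$. Suppose these cosets cover $\bar B_j$. Since $\tau_m-2N-N(N-1)=\tau_{m+1}$, Lemma 3 gives an $r$-separated $\tau_{m+1}$-core in some $C_l\cap\bar g\Gamma_I$. By (3) this intersection is an $(m+1)$-cell, contrary to the induction hypothesis.

So there is $b\in B_j$ with $\bar b$ in none of the $C_l$. Every $(m+1)$-cell containing $e$ lies in one of the $C_l$. Hence no edge with endpoint $\bar b$ is linked to $e$.

Let $b'$ be a rival of $b$ with a free index. By (7), $\bar b'\ne\bar b$. The path from $\bar b$ to $\bar b'$ therefore traverses some edge $e'$ with endpoint $\bar b$ an odd number of times. By (4), a wall of type $e'$ separates $w(b)$ from $w(b')$.

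Both points lie in $h$, so both halfspaces of this wall meet $h$. Since $e'$ is not linked to $e$, (W2) shows that one of these halfspaces, say $h'$, is contained in $h$. It contains exactly one of $w(b)$ and $w(b')$. This proves the claim.

*Step 3. The contradiction.* Apply Lemma 1 to the images under $\xi^*$ of the colour classes of $A$. There is a colour $c_0$ such that the labels of all points of other colours lie in a set $Z$ with $\mu(Z)\le3e^{-\eta^2D/2}$.

In Step 2 we can require that $a'$ not have colour $c_0$. If it does, replace it by a rival whose index is free for $h'$. Its image under $w$ stays in $h'$, and the distance bound becomes $L$.

Start with a point $a_0\in A$ of colour other than $c_0$ and any halfspace containing $w(a_0)$. Given $a_j$ and a halfspace $h$ containing $w(a_j)$, choose a minimal halfspace $h_j\subset h$ containing $w(a_j)$. It exists because only finitely many walls separate $w(a_j)$ from a fixed point outside $h$. Apply the strengthened claim to $a_j$ and $h_j$, obtaining $a_{j+1}$ and a halfspace $h'\subsetneq h_j$. By minimality, $w(a_j)\notin h'$. Continue with $a_{j+1}$ and $h'$.

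The points $w(a_j)$ form an $L$-ray. On the other hand,
$$z(w(a_j))=\xi(\bar a_j)\,\xi^*(a_j)\in\bigcup_{x\in\Gamma}\xi(x)Z.$$
By (5) this union has measure at most $e^{-\beta D}$. This contradicts Lemma 2(b). Q.E.D.

LEMMA 5. *For every $N\ge1$ and $0<\varepsilon\le1/4$ there are a finite set $\Gamma$, labels $\xi:\Gamma\to\Omega_D$ and distinct probability measures $P_\theta$, $\theta\in\Gamma$, on a finite set, with the following properties.*

(a) *For each $\varepsilon$-separated coloured set $A\subset\Gamma$, there is a rule that finds the colour of any $\theta\in A$ from one observation, with error probability at most $\varepsilon$.*

(b) *From $n\ge2N$ observations, $\theta$ can be identified with error probability at most $2^{-n}$.*

(c) *Let $\theta$ be uniform on $\Gamma$ and let $X\sim P_\theta^N$. There is a set $C=C(\theta,X)$ such that, given $X$ and $C$, the parameter $\theta$ is uniform on $C$. Moreover, $C$ splits into $2^{N+1}$ parts of equal size, and points in different parts have labels at distance at least $\frac12-\varepsilon$.*

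PROOF. Take $k=\lceil4N^3/\varepsilon\rceil$, and apply Lemma 4 with $m=0$ and $\eta=\varepsilon/N$. Note that $\tau_0\le4N^3$. Let $P_\theta$ be the law of
$$(i,\ \theta\Gamma_i),\qquad i\text{ uniform on }\{1,\ldots,k\}.$$
These laws are distinct by (3).

(a) No subset of $A$ is a $\tau_0$-core. Removing points one at a time, we can list $A$ as $a_1,a_2,\ldots$ so that $a_j$ has $i$-rivals among the later points for fewer than $\tau_0$ indices $i$. On observing a coset, report the colour of the last point of the list that belongs to it. Under $P_{a_j}$ this is wrong only if $a_j$ has a later $i$-rival. The probability of that event is less than $\tau_0/k\le\varepsilon$.

(b) By (3), observations with $N+1$ distinct indices determine $\theta$. For $n\ge2N$, the probability of seeing at most $N$ distinct indices is at most
$$k^N(N/k)^n\le(N/\sqrt k)^n\le2^{-n}.$$

(c) Enlarge the set of observed indices, by a fixed rule, to a set $I$ of size $N$. Put $C=\theta\Gamma_I$. The likelihood is constant on $C$, which gives the conditional uniformity. The image of $\Gamma_I$ in $\mathbb Z_2^S$ has $2^{N+1}$ elements. Take as parts the fibres in $C$ of the map to $\mathbb Z_2^S$, and use Lemma 4(a). Q.E.D.

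We denote this labelled experiment by $\mathscr E(N,\varepsilon)$. Let $q_\theta$ be the density on $[0,1]$ equal to $1+\xi_j(\theta)$ on the $j$th of $D$ equal subintervals. Then $q_\theta\le2$, and for $1\le p<\infty$,
$$\|q_a-q_b\|_p^p=2^pH(\xi(a),\xi(b)).\tag{8}$$

LEMMA 6. *In $\mathscr E(N,\varepsilon)$, let $\theta\mapsto\phi_\theta$ take values in a metric space. Suppose that $d(\phi_a,\phi_b)\ge2\alpha$ whenever $H(\xi(a),\xi(b))\ge1/4$. Let $T$ be a possibly randomized estimate based on independent samples of size $N$ from $P_\theta$ and from $q_\theta$. Then for some $\theta$,*
$$\Pr[d(T,\phi_\theta)\ge\alpha]\ge1/2.$$

PROOF. Give $\theta$ the uniform prior. Condition on the first sample, on the set $C$ of Lemma 5(c), and on the randomization. For each value of the second sample, the set $\{\theta\in C:d(T,\phi_\theta)<\alpha\}$ lies within one part of $C$. The density of the second sample on $[0,1]^N$ is at most $2^N$. The conditional probability of $d(T,\phi_\theta)<\alpha$ is therefore at most $2^N2^{-(N+1)}$. Q.E.D.

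**4. The main result.** The last lemma is the usual passage from tests to estimates of a real parameter.

LEMMA 7. *Let $f:\mathscr M\to[0,2]$, let $J$ be a positive integer, and put $r=2/J$. Suppose that for $j=1,\ldots,J$ the subfamilies $\{f\le(j-1)r\}$ and $\{f>jr\}$ have a test with error $\delta$ based on $n$ observations. Then $f$ has an estimate with mean absolute error at most $r+2\delta$ throughout $\mathscr M$.*

PROOF. Let $\psi_j$ equal $1$ when the $j$th test chooses the second subfamily, and $0$ otherwise. Use the estimate $r\sum_j\psi_j$. A given $P$ belongs to one of the two subfamilies for all but at most one $j$. If all those tests are correct, the error is at most $r$. Each wrong test adds at most $r$, and the expected number of wrong tests is at most $J\delta$. Q.E.D.

Letting first $n$ and then $J$ tend to infinity, we see that every bounded uniformly continuous real function of a testable parameter is uniformly consistently estimable.

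THEOREM 1. *There are a countable family $\mathscr M$ of finitely supported probability measures on a countable set, and a map $\phi$ from $\mathscr M$ into the unit sphere of $\ell_2$, such that the following hold for every $n\ge1$.*

(a) *Every $2^{-n}$-separated collection of subfamilies has a test with error $2^{-n}$ based on $n$ observations.*

(b) *For every $1$-Lipschitz $f:\ell_2\to\mathbb R$, the parameter $f\circ\phi$ has an estimate with mean absolute error at most $3\cdot2^{-n}$ throughout $\mathscr M$.*

(c) *For every uniformly continuous $g:\ell_2\to[0,1]^\infty$, the map $g\circ\phi$ is uniformly continuous on $(\mathscr M,U)$.*

(d) *$R_n=1$. Thus the constant estimate $0$ is minimax, and $\phi$ is not uniformly consistently estimable.*

PROOF. Put $\varepsilon_N=2^{-4N-2}$. Place the experiments $\mathscr E(N,\varepsilon_N)$, $N\ge1$, on disjoint sample spaces, and let $\mathscr M$ be their union. In each of them define
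$$\phi(P_\theta)=\xi(\theta)/\sqrt D\in\mathbb R^D\subset\ell_2.$$
Within one experiment,
$$\|\phi(P_a)-\phi(P_b)\|^2=4H(\xi(a),\xi(b)).\tag{9}$$

(a) The first observation reveals $N$. If $n\ge2N$, use Lemma 5(b). If $n<2N$, (9) shows that the hypotheses induce an $\varepsilon_N$-separated colouring. Lemma 5(a) then gives error at most $\varepsilon_N\le2^{-n}$.

(b) After adding a constant, $f$ maps the unit sphere into $[0,2]$. Apply (a) and Lemma 7 with $r=\delta=2^{-n}$.

(c) By (a), $\phi$ is testable. Each coordinate of $g\circ\phi$ is therefore uniformly consistently estimable, and hence so is $g\circ\phi$. The conclusion follows from the theorem of LeCam and Schwartz, in the form given by Yatracos [**1985**, Theorem 1].

(d) The estimate $0$ has risk $1$. Let $T$ be any estimate. Projection onto the unit ball does not increase its risk, so assume $\|T\|\le1$. Since $\|\phi\|=1$,
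$$\|T-\phi\|\ge\langle\phi-T,\phi\rangle=1-\langle T,\phi\rangle.$$

Take $N\ge n$ and the uniform prior on the $N$th experiment. Condition on $X$ and $C$ as in Lemma 5(c). By (9), the values of $\phi$ on different parts of $C$ have inner product at most $2\varepsilon_N$. The mean of $\phi$ over $C$ thus has squared norm at most $2^{-N-1}+2\varepsilon_N$. It follows that
$$\sup_PE_{P^n}\|T-\phi(P)\|\ge1-\big(2^{-N-1}+2\varepsilon_N\big)^{1/2}.$$
Let $N\to\infty$. Q.E.D.

THEOREM 2. *For a real Banach space $B$ the following are equivalent.*

(A) *$B$ is finite-dimensional.*

(B) *Every bounded testable parameter with values in $B$ is uniformly consistently estimable.*

(C) *Every bounded parameter with values in $B$ that is defined on a countable family and has $r_n\le2^{-n}$ for all $n$ is uniformly consistently estimable.*

PROOF. (A) $\Rightarrow$ (B). Apply the consequence of Lemma 7 to each coordinate.

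(B) $\Rightarrow$ (C). A parameter with $r_n\to0$ is testable.

(C) $\Rightarrow$ (A). Suppose $B$ is infinite-dimensional. By the theorem of Dvoretzky [**1961**], for each $D$ there is a linear map $u_D:\mathbb R^D\to B$ with
$$\tfrac12\|x\|_2\le\|u_Dx\|\le\|x\|_2.$$
In each experiment of Theorem 1, replace $\phi$ by $u_D\circ\phi$. Distances within an experiment do not increase, so the proof of Theorem 1(a) still applies. By (9), Lemma 6 applies with $\alpha=1/4$. Since $N$ is arbitrary, there is no uniformly consistent estimate. Q.E.D.

**5. Estimation of a density.** In this section the members of $\mathscr M$ are Lebesgue densities on the line, and $\phi$ is the identity map into $L_p(\mathbb R)$.

For each finite experiment that we use, assign to each of its sample points an interval in $(1,\infty)$. All these intervals, over all experiments, are to be disjoint. Let $v_\theta$ be the density obtained by spreading each atom of $P_\theta$ uniformly over its interval. An observation from $v_\theta$ reveals the experiment and provides an observation from $P_\theta$.

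Our densities are mixtures of $q_\theta$, $v_\theta$ and possibly a fixed density. A sample of size $n\le N$ from such a mixture can be simulated from the data of Lemma 6. That lemma therefore gives $R_n\ge\alpha/2$.

Mixtures in which one component carries information about another occur in Bun, Kamath, Mouzakis and Singhal [**2024**]. Unions of rescaled finite families, as in Theorem 4(b), occur in Lechner and Ben-David [**2023**]. Below, $H$ stands for $H(\xi(a),\xi(b))$.

THEOREM 3. *Let $1<p<\infty$. There is a countable family of densities on $\mathbb R$, all bounded by $1$, for which under $L_p$ loss*
$$r_n\le2e^{-n/8}\quad\text{and}\quad R_n\ge1/16\qquad\text{for every }n.$$

PROOF. Use $\mathscr E(N,\varepsilon_N)$, $N\ge1$, with $\varepsilon_N=e^{-pN}/4$. In the $N$th experiment take intervals of length $\ell$, where $\ell^{1-p}=\varepsilon_N$. Put $f_\theta=(q_\theta+v_\theta)/2$.

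We have $|v_a-v_b|\le1/\ell$ and $\|v_a-v_b\|_1\le2$. Together with (8) this gives
$$H\le\|f_a-f_b\|_p^p\le H+\varepsilon_N.$$
Lemma 6 applies with $\alpha=1/8$, so $R_n\ge1/16$.

Now consider $e^{-n/8}$-separated hypotheses. Any observation in $(1,\infty)$ reveals $N$.

If $n\le8N$, the induced colouring is $\varepsilon_N$-separated. Apply Lemma 5(a) to the first observation in $(1,\infty)$. The error is at most $2^{-n}+\varepsilon_N\le2e^{-n/8}$.

If $n>8N$, Hoeffding's inequality shows that at least $n/4>2N$ observations fall in $(1,\infty)$, except with probability $e^{-n/8}$. By Lemma 5(b) the error is at most $e^{-n/8}+2^{-n/4}\le2e^{-n/8}$. Q.E.D.

In $L_1$, spreading out $v_\theta$ does not reduce its norm. We give it a small weight instead.

THEOREM 4. *Consider $L_1$ loss.*

(a) *For each $0<\varepsilon\le1$ there is a countable family of densities with $R_n\ge1/16$ for every $n$, and $r_n\le\varepsilon$ for every $n\ge(4/\varepsilon)\log(4/\varepsilon)$.*

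(b) *For each nondecreasing $\omega:(0,\infty)\to(0,1]$ there is a countable $L_1$-compact family of densities such that $R_n>0$ and $r_n\le\omega(R_n)$ for all large $n$.*

PROOF. For $0<\lambda\le1/4$, associate with $\mathscr E(N,\lambda)$ the densities
$$f_\theta=(1-\lambda)q_\theta+\lambda v_\theta.$$
By (8),
$$H\le\|f_a-f_b\|_1\le2H+2\lambda.\tag{10}$$

(a) Put $\lambda=\varepsilon/4$ and take the union over all $N$. Lemma 6 gives $R_n\ge1/16$. By (10), $\varepsilon$-separated hypotheses induce $\lambda$-separated colourings. Lemma 5(a) gives a test with error at most $\lambda+(1-\lambda)^n$. In the stated range of $n$ this is at most $2\lambda$.

(b) Put
$$t_j=2^{-j},\qquad \varepsilon_j=\omega(t_{j+1}/16),\qquad \lambda_j=\varepsilon_j/4.$$
Let $u$ be the uniform density on $[-1,0]$. The $j$th block of the family consists of the densities $(1-t_j)u+t_jf_\theta$ obtained from $\mathscr E(N_j,\lambda_j)$. The blocks are finite and converge to $u$, so together with $u$ they form a compact family.

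Choose $N_1<N_2<\cdots$ recursively. Make $N_J$ so large that, from $n>N_J$ observations, each of the following has probability at least $1-\varepsilon_J/2$:

(i) a given member of a block $j<J$ is identified from the observations in $(1,\infty)$;

(ii) a given member of a block $j\ge J$ with $2t_j>\varepsilon_J$ produces an observation in $(1,\infty)$.

Condition (i) can be met by Lemma 5(b). Condition (ii) involves only finitely many of the weights $t_j\lambda_j$, which are already fixed.

Let $N_J<n\le N_{J+1}$. Lemma 6 applied to block $J+1$ gives $R_n\ge t_{J+1}/16$. It remains to show $r_n\le\varepsilon_J$.

Consider $\varepsilon_J$-separated hypotheses. The density $u$ and the blocks with $2t_j\le\varepsilon_J$ form a set of diameter at most $\varepsilon_J$, which meets at most one hypothesis. Choose that hypothesis (or any, if there is none) when no observation falls in $(1,\infty)$, or when the observations reveal one of these blocks.

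In the remaining cases the observations reveal a block $j$ with $2t_j>\varepsilon_J$. If $j<J$, use (i). If $j\ge J$, then $\varepsilon_J\ge4\lambda_j$, and by (10) the induced colouring is $\lambda_j$-separated. By (ii) and Lemma 5(a) the error is at most $\varepsilon_J/2+\lambda_j\le\varepsilon_J$. Hence $r_n\le\varepsilon_J\le\omega(R_n)$. Q.E.D.

REMARK. The family in Theorem 4(a) depends on $\varepsilon$, and the family in Theorem 4(b), being compact, is estimable. Neither is therefore a family of densities that is testable but not estimable in $L_1$. To obtain one by this method, the auxiliary densities $v_\theta$ would themselves have to be testable in $L_1$ at every scale. Whether such a family exists remains open.
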